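# Classification in a Large Network at a Sublinear Sum Rate with Quantum Block Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the sum rate needed for a leader node to evaluate the classifier $\sum_i h_iX_i\gtrless a$, where sensor $i$ alone observes $X_i$ and the $X_i$ are independent and uniform on $[0,1]$. Observations are coded in blocks, and the probability that any label in a block is wrong must vanish. For weights $\pm1$ and equally likely classes, classical protocols need $\Omega(n\log n)$ bits per observation. We construct a quantum protocol that uses $O(\sqrt n\log^2 n)$ qubits per observation in the entire network, feedback included. Every quantum protocol needs $\Omega(\sqrt n\log n)$, even with prior entanglement. The order $\sqrt n\log^2n$ is optimal among protocols that compress each message of an exact single-observation protocol to its entropy. For arbitrary real weights and equally likely classes, the quantum rate is determined within a factor $O(\log n)$. For weights $\pm1$ and a nontrivial threshold displaced from the mean by a fixed multiple of $n$, the classical rate is $\Omega(n)$ and the quantum rate is $2^{-\Theta(n)}$.

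## I. Introduction

Vaishampayan [1] asked how the cost of evaluating a linear classifier grows with the number of sensors. Let the weights be $\pm1$, and let the threshold exceed the mean of the sum by $\gamma n$. The zero-error bit-exchange protocol of [1] uses $O(n\log n)$ bits on average when $\gamma=0$ and $O(n)$ bits otherwise. The lower bounds given there are linear in $n$.

We show that quantum messages and block coding together bring the cost of delivering the label to a leader far below $n$. The rate of each sensor then tends to zero as the network grows. For weights $\pm1$, our results are as follows.

| Cost per observation | $\gamma=0$ | Fixed $0<\lvert\gamma\rvert<1/2$ |
|---|---|---|
| Classical blocks, vanishing error | $\Omega(n\log n)$ | $\Omega(n)$ |
| One observation, zero error, entanglement allowed | $\Omega(n\log n)$ | $\Omega(n)$ |
| Quantum blocks, vanishing error | $\Omega(\sqrt n\log n)$, $O(\sqrt n\log^2n)$ | $2^{-\Theta(n)}$ |

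If every sensor must also learn the label, as in [1], then block protocols that send classical bits and share entanglement have optimal rate $(1+o(1))n$ at $\gamma=0$. Thus the factor $\log n$ in [1] is necessary classically, but entanglement with block coding removes it.

Sec. II reviews earlier work and Sec. III defines the model. The protocol is constructed in Sec. IV. Lower bounds are proved in Secs. V and VI, and Sec. VII concludes.

## II. Background

Average-case communication complexity is developed in [2], and block-coded interactive computation in [3], [4]. For sums, entanglement is known to save a factor $\log n$ on a promise problem [5], and a factor of at most two in one-way block-coded summation over a finite field [6]. Amortized two-party quantum communication is characterized in [7].

The closest antecedent of our protocol is due to Ambainis and de Wolf [8], who showed that the average-case quantum query complexity of majority is $\sqrt n$ up to logarithmic factors. Queries can be turned into two-party communication [9]. In a network, however, a query in superposition involves every link. A fixed schedule pays for all of these links [10], and the message savings of [11] are obtained by allowing the route itself to be in superposition. We keep a fixed schedule. We also need all labels in an arbitrarily long block to be correct at a bounded rate, which repetition of a bounded-error algorithm does not provide.

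Several tools are adapted from earlier work. Cheap implementations of weak gates appear in [12], [13], and charging a query by its squared amplitude appears in [14]. Our compression is an explicit form of Schumacher coding [15]. The screening step in Sec. IV-D follows the AND protocol of Jain, Radhakrishnan and Sen, as described in [16]. Lemma 4 uses the reversal argument of Cleve, van Dam, Nielsen and Tapp [17], which was generalized in [18].

## III. Problem Setup

There are $n\ge2$ sensors and a leader with no input. By replacing $X_i$ with $1-X_i$ where necessary, we take all weights to be positive. Put
$$S=\sum_i h_iX_i,\qquad f(\mathbf X)=\mathbf 1\{S\ge a\}.$$
The classifier is *balanced* if $a=\frac12\sum_ih_i$. For *unit weights*, $h_i=1$, we write $a=(\frac12+\gamma)n$. By symmetry we assume $0\le\gamma<\frac12$.

A *block protocol* handles $m$ independent observations. The sender, receiver and size of every message are fixed in advance, so silence and timing convey nothing. Any two nodes may communicate, and each node acts on its own finite-dimensional registers in a way that may depend on its inputs. The leader outputs $m$ labels, and an error occurs if any of them is wrong.

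A sum rate $R$ is achievable if, as $m\to\infty$, there are protocols with total message size at most $mR+o(m)$ and error probability tending to zero. The infimum of the achievable rates is denoted by

- $R_C$ for bits, with shared randomness;
- $R_Q$ for qubits, without prior entanglement;
- $R_Q^*$ for qubits, with arbitrary input-independent entanglement among all nodes.

Clearly $R_Q^*\le R_Q$.

A *letter protocol* handles one observation using a fixed, possibly infinite, schedule. Each finite part of it acts on finite-dimensional registers. It is *exact* on $\mathbf x$ if, from some message onward, the leader's output register holds $f(\mathbf x)$ with certainty. We require this for almost every $\mathbf x$. Its *entropy cost* is $\sum_tH(\rho_t)$, where $\rho_t$ is the state of message $t$ averaged over the input. This is the sum of the Schumacher compression rates of its messages.

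Here $H$ denotes Shannon or von Neumann entropy, $H_2$ is binary entropy, and logarithms are to base 2. Finally, define
$$\Lambda(h)=\sum_i\frac{h_i}{\|h\|_2}\log\frac{2\|h\|_2}{h_i}\ \ge 1 .$$
For unit weights, $\Lambda(h)=\sqrt n\log(2\sqrt n)$.

## IV. The Phase-Exchange Protocol

The leader holds a quantum pointer, and each sensor shifts it by its weighted input. In the Fourier basis, a small shift of a wide pointer is a small phase. We apply this phase exactly, using messages that are almost always idle. Block coding then compresses the idle positions.

### A. Applying a Small Phase

Let $P(\phi)=\operatorname{diag}(1,e^{\mathrm i\phi})$.

**Lemma 1.** For each $\beta\ge0$ there is a real $2\times2$ rotation $O$ with the following property. For every $|\vartheta|\le\beta$ there are $\phi,\chi$ such that, with $U=O^{T}P(\phi)O$,
$$U\,P(\chi)\,U\,|0\rangle=e^{\mathrm i\vartheta}|0\rangle .$$
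At each of the three applications of $P$, the squared amplitude of $|1\rangle$ is at most $\min(1,2\beta)$.

*Proof.* Let $p=\min(\beta,1)/2$ and $O|0\rangle=\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$. The unitary $U$ is symmetric, with
$$u:=U_{00}=1-p+pe^{\mathrm i\phi},\qquad v:=U_{01}=U_{10},\qquad |v|^2\le4p .$$

If $\beta<1$, then as $\phi$ varies, $\arg u$ takes every value of magnitude at most $\arcsin(p/(1-p))$. This bound is at least $\beta/2$, so we can choose $\phi$ with $\arg u=\vartheta/2$. If $\beta\ge1$, take $\phi=\vartheta$, which gives $u=e^{\mathrm i\vartheta/2}\cos(\vartheta/2)$.

In both cases $u^2=|u|^2e^{\mathrm i\vartheta}$. Choose $\chi$ with $v^2e^{\mathrm i\chi}=|v|^2e^{\mathrm i\vartheta}$. Then
$$\langle0|UP(\chi)U|0\rangle=u^2+v^2e^{\mathrm i\chi}=e^{\mathrm i\vartheta},$$
and unitarity gives the identity. The three squared amplitudes are $p$, $|v|^2$ and $p$. ∎

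The rotation $O$ depends only on the bound $\beta$. The leader can therefore perform it, while a sensor that knows $\vartheta$ performs the three phase gates.

### B. A Single Observation

Scale the weights and threshold so that $\|h\|_2=1$. Then $0\le S\le\sqrt n$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ [19], so the density of $S$ is at most $\sqrt2$.

The protocol has stages $k=0,1,\ldots$. In stage $k$, sensor $i$ forms
$$y_i=\lfloor n2^kh_iX_i\rfloor .$$
The leader prepares a fresh pointer on $\mathbb Z_{N_k}$, where $N_k=3n^22^k$. Its amplitude $\psi(q)$ is proportional to $n-|q|$ for $|q|<n$ and is zero elsewhere.

Let $|\omega\rangle$, $\omega\in(-\pi,\pi]$, be the Fourier basis, in which a shift by one acts as $e^{-\mathrm i\omega}$. Give $\omega$ the distribution of the squared Fourier coefficients of $\psi$. Since $\sum_{|q|<n}(n-|q|)^2\ge2n^3/3$, Parseval's identity gives
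$$E|e^{\mathrm i\omega}-1|^2=\sum_q|\psi(q+1)-\psi(q)|^2\le3/n^2 .$$
Using $|e^{\mathrm i\omega}-1|\ge2|\omega|/\pi$, we obtain
$$E|\omega|\le3/n. \tag{1}$$

The message register for sensor $i$ has an idle state $|\varnothing\rangle$, in which it starts, and one further basis state for each $\omega$. We use Lemma 1 on the span of $|\varnothing\rangle$ and $|\omega\rangle$, with
$$\beta=n2^kh_i|\omega|,\qquad \vartheta=-\omega y_i .$$
The leader applies the rotations, controlled on the pointer's value of $\omega$. The register makes three round trips to the sensor. On each visit the sensor fixes $|\varnothing\rangle$ and multiplies each $|\omega\rangle$ by the phase that the lemma prescribes.

The register ends in the idle state, and the pointer has been shifted by exactly $y_i$. The distribution of $\omega$ is unchanged.

After all sensors have acted, the leader measures the pointer's position $q$. Its possible values lie in $(-n,\,n^{3/2}2^k+n)$, so there is no ambiguity modulo $N_k$. Since $|q-\sum_iy_i|<n$, the estimate $\hat S=q/(n2^k)$ always satisfies
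$$|\hat S-S|<2^{1-k}. \tag{2}$$
If $|\hat S-a|\ge2^{1-k}$, the leader outputs $\mathbf 1\{\hat S\ge a\}$ and keeps all later messages idle. Otherwise it begins the next stage.

**Lemma 2.** This protocol is exact whenever $S\ne a$. It reaches stage $k$ with probability at most $23\cdot2^{-k}$. Each of the six messages exchanged with sensor $i$ in stage $k$ is non-idle with probability at most $138\min(h_i,2^{-k})$.

*Proof.* By (2), every output is correct, and stage $k\ge1$ is reached only if $|S-a|<2^{3-k}$. This proves exactness. The density bound gives the second claim. Given that stage $k$ is reached, Lemma 1 and (1) bound the non-idle probability by $\min(1,6\cdot2^kh_i)$. Multiplying the two bounds proves the last claim. ∎

These probabilities are squared amplitudes averaged over the input. The messages are never measured.

### C. Block Coding

**Lemma 3.** Consider the first $T$ messages of a letter protocol. Suppose message $t$ has at most $d_t$ non-idle basis states and is non-idle with probability at most $p_t\in(0,1]$. For $0<\delta<1$, a block protocol can simulate $m$ independent runs within total variation distance $\delta$, jointly with the inputs, using at most
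$$\sum_{t=1}^T\Big(8mp_t+2\log\frac T\delta+3\Big)\log\frac{2d_t}{p_t} \tag{3}$$
qubits.

*Proof.* Defer all measurements and run the copies in parallel. Put $\eta=(\delta/2T)^2$ and $r_t=6mp_t+\log(1/\eta)$. Let $\mathcal K_t$ be the span of the length-$m$ strings with at most $r_t$ non-idle entries. Then
$$\dim\mathcal K_t\le\sum_{j\le r_t}\binom mjd_t^{\,j}\le(d_t/p_t)^{r_t}(1+p_t)^m .$$
The sender maps $\mathcal K_t$ unitarily into $\lceil\log\dim\mathcal K_t\rceil$ qubits, with the remaining qubits in a fixed state, and sends only the former. The receiver appends that fixed state and inverts the map. This gives the cost (3), and it agrees with ideal transmission on $\mathcal K_t$.

In the ideal runs, the number of non-idle entries is binomial with mean at most $mp_t$. By the Chernoff bound, the average squared norm outside $\mathcal K_t$ is at most
$$(emp_t/r_t)^{r_t}\le2^{-r_t}\le\eta .$$
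Compressing message $t$ thus changes the ideal state by at most $2\sqrt\eta$ in root-mean-square norm over the inputs. Later operations are isometries. A telescoping sum therefore bounds the final difference by $2T\sqrt\eta=\delta$, which also bounds the total variation distance. ∎

**Theorem 1.** For all weights, every threshold, every $m\ge1$ and $0<\delta<\frac12$, there is a block protocol without prior entanglement that has error probability at most $\delta$ and uses
$$O\big(m\,\Lambda(h)\log n+n\log^3(mn/\delta)\big)$$
qubits. The constant is absolute. Hence $R_Q=O(\Lambda(h)\log n)$, which is $O(\sqrt n\log^2n)$ for unit weights.

*Proof.* Keep the first $K=\lceil\log(46m/\delta)\rceil$ stages. By Lemma 2, all $m$ runs finish in these stages except with probability $\delta/2$.

Put $\bar h_i=\max(h_i,n^{-2})$. Apply Lemma 3 with accuracy $\delta/2$ and $T=6nK$, using
$$p_{ik}=\min\{1,\,138\min(\bar h_i,2^{-k})\}$$
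for sensor $i$ in stage $k$. We have $\log(2N_k/p_{ik})=O(\log n+k)$. Splitting the sum at $k=\log(1/\bar h_i)\le2\log n$ gives
$$\sum_{k\ge0}p_{ik}(\log n+k)=O\big(\bar h_i\log(2/\bar h_i)\log n\big). \tag{4}$$
Sensors with $h_i<n^{-2}$ contribute $O(1)$ in total, so the sum of (4) over $i$ is $O(\Lambda(h)\log n)$. The remaining terms of (3) total
$$O\big(nK\log(nK/\delta)(\log n+K)\big)=O\big(n\log^3(mn/\delta)\big).\qquad∎$$

**Remark 1.** For unit weights and $\delta=1/n$, blocks of length $\lceil\sqrt n\log n\rceil$ already attain the rate $O(\sqrt n\log^2n)$.

**Remark 2.** By teleportation, each qubit can be replaced by two classical bits and one entangled pair shared by that sensor and the leader.

### D. An Unbalanced Threshold

**Theorem 2.** For unit weights and fixed $0<\gamma<\frac12$, we have $R_Q=O(n^2e^{-\gamma^2n})$ as $n\to\infty$.

*Proof.* Let $F=\mathbf 1\{\sum_i\lceil nX_i\rceil\ge na\}$. If $F=0$ then $f=0$, and if $F=1$ then $\sum_iX_i>a-1$. For large $n$, Hoeffding's inequality gives
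$$\Pr[F=1]\le\bar p:=e^{2-2\gamma^2n}.$$

The leader first computes $F$ with a control qubit, initially $|0\rangle$. In one *query*, it sends each sensor a register that is idle if the control is $|0\rangle$ and holds $0\in\mathbb Z_{n+1}$ otherwise. The sensor adds $\lceil nX_i\rceil$ to a non-idle register and returns it. The leader changes the sign if the control is $|1\rangle$ and $F=0$. A second round trip undoes the additions, and the leader resets the registers.

A query takes $4n$ messages. It acts on the control as $Z=\operatorname{diag}(1,-1)$ if $F=0$, and as the identity if $F=1$.

Let $J=2\lceil e^{\gamma^2n}\rceil$, and let $O$ be the rotation by $\pi/(2J)$. Apply $O$ followed by a query, $J$ times.

- If $F=1$, the control ends in $|1\rangle$.
- If $F=0$, it ends in $|0\rangle$, because $(ZO)^2=I$. Its weight on $|1\rangle$ never exceeds $\sin^2(\pi/2J)\le\bar p$.

Thus $F$ is found exactly, and every message is non-idle with probability at most $2\bar p$. By Lemma 3, this part has rate $O(nJ\bar p\log(n/\bar p))=O(n^2e^{-\gamma^2n})$.

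When $F=1$, run the protocol of Sec. IV-B, truncated as in Theorem 1. Its messages in stage $k$ are non-idle with probability at most $\min(\bar p,23\cdot2^{-k})$. They add rate
$$O\Big(n\sum_k\min(\bar p,2^{-k})(n+k)\Big)=O(n^3\bar p).$$
For fixed $n$, all other terms in (3) are $o(m)$. ∎

## V. Lower Bounds for Quantum Protocols

We use the following standard facts. The mutual information between a classical variable and a party's registers does not increase under that party's local operations, or when it sends a message. Receiving a register $M$ increases it by at most $2H(M)$, and by at most $H(M)$ if $M$ is classical.

Applied to the leader, together with Fano's inequality, these facts give
$$R_Q^*\ge\tfrac12H(f(\mathbf X)). \tag{5}$$
For unit weights, $(\frac12-\gamma)^n\le\Pr[f=1]\le\frac12$. So for fixed $0<\gamma<\frac12$, Theorem 2 and (5) show that both $R_Q$ and $R_Q^*$ are $2^{-\Theta(n)}$.

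### A. Arbitrary Block Protocols

**Lemma 4.** Let $G$ be a set of sensors. Consider any source for which the inputs of $G$ are determined by a fair bit $b$ and a variable $V$, where $b$, $V$ and the remaining inputs $Y$ are independent. Let $D$ indicate that changing $b$ changes $f$.

(a) A block protocol with error probability $\delta$ exchanges at least $\frac12\big(mH(D|V)-4\delta m-1\big)$ qubits between $G$ and the other nodes.

(b) Suppose $V$ is constant and $Y$ has finite range. If a letter protocol is exact on all inputs of this source, the entropies of its messages between $G$ and the other nodes sum to at least $\frac12H(D)$.

Both statements allow prior entanglement.

*Proof.* Treat $G$ as one party and the other nodes as a second. Make all operations unitary and controlled on the inputs. Let $G$ put its bits $b_1,\ldots,b_m$ in uniform superposition. Run the protocol, multiply by $-1$ for each output label equal to 1, and run the protocol backwards.

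If the true labels were used for the signs, all work registers would be restored. Up to sign, the $j$th input qubit would be $(|0\rangle+(-1)^{D_j}|1\rangle)/\sqrt2$. The actual state differs from this one by at most $4\delta$ in mean squared norm. Hence $G$ recovers $D_1,\ldots,D_m$ by a measurement, with error probability at most $4\delta$.

By Fano's inequality, the information that $G$ holds about $Y^m$, given $V^m$, is now at least $mH(D|V)-4\delta m-1$. Initially it was zero. Every message that crosses the cut enters $G$ exactly once, in either the forward or the backward run. This proves (a).

For (b), take $m=1$ and stop when the output is certain on all inputs of the source. For each input, the backward run passes through the same states as the forward run, up to sign. Since the register holding $b$ is retained, each message has the same average state in both runs. Bounding each increase by twice the message entropy proves (b). ∎

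**Theorem 3.** Every balanced classifier satisfies $R_Q^*\ge c\,\Lambda(h)$, where $c>0$ is absolute. For unit weights and $\gamma=0$, this gives $R_Q^*=\Omega(\sqrt n\log n)$.

*Proof.* Normalize $\|h\|_2=1$, and consider a sensor with $h_i\le1/10$. Write $X_i=\frac12+(2b-1)V$, where $V$ is uniform on $[0,\frac12]$. Let
$$S'=\sum_{l\ne i}h_l(X_l-\tfrac12).$$
Almost surely, $D=1$ exactly when $|S'|<h_iV$.

The density of $S'$ is symmetric and log-concave, and by [19] it is at most $\sqrt{2/0.99}<3/2$. Its variance is at most $1/12$, so $\Pr[|S'|<\frac12]\ge\frac23$. By unimodality, for $0\le t\le\frac12$,
$$\tfrac43t\le\Pr[|S'|<t]\le3t .$$
For $V\ge\frac14$ it follows that $h_i/3\le\Pr[D=1|V]<\frac12$. Therefore
$$H(D|V)\ge\tfrac12H_2(h_i/3)\ge\tfrac16h_i\log(2/h_i).$$

Apply Lemma 4(a) with $G=\{i\}$ and sum over these sensors. Each message is counted at most twice, so
$$R_Q^*\ge\frac1{24}\sum_{i:\,h_i\le1/10}h_i\log(2/h_i).$$
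Fewer than 100 sensors remain. They contribute $O(1)$ to $\Lambda(h)$, while (5) gives $R_Q^*\ge\frac12$. Combining the two bounds proves the theorem. ∎

**Corollary 1.** Take unit weights and $\gamma=0$, and require every sensor to learn all labels. With classical messages and prior entanglement, the optimal sum rate lies between $n-1$ and $n+O(\sqrt n\log^2n)$ bits.

*Proof.* For the upper bound, use Theorem 1 and Remark 2, and then send each label to each sensor. For the lower bound, Fano's inequality shows that sensor $i$ must receive at least $H(f|X_i)=1-I(f;X_i)$ bits per observation. By independence, $\sum_iI(f;X_i)\le H(f)=1$. ∎

### B. A Tight Lower Bound for Letter Protocols

For letter protocols we can also account for the second logarithm. We decompose the source into parts in which groups of sensors act together, and add the costs of the different group sizes.

**Theorem 4.** For unit weights and $\gamma=0$, the infimum of the entropy cost over letter protocols is $\Theta(\sqrt n\log^2n)$, with or without prior entanglement.

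*Proof.* A message with $d$ non-idle basis states and non-idle probability at most $p$ has entropy $O(p\log(2d/p))$. Thus (4) gives the upper bound.

For the lower bound, let $n$ be large. Write $X_i=(b_i+V_i)/2$, with $b_i$ a fair bit and $V_i$ uniform on $[0,1]$. Then
$$f=\mathbf 1\{|\mathbf b|\ge\kappa\},\qquad \kappa=\Big\lceil n-\sum_iV_i\Big\rceil,$$
where $|\mathbf b|$ is Hamming weight. With probability at least $\frac12$, the vector $\mathbf V$ satisfies $|\kappa-n/2|\le\sqrt n$ and the protocol is exact for all $\mathbf b$. By concavity of entropy, it suffices to prove the bound for each such $\mathbf V$, under the uniform law $\mu$ of $\mathbf b$. By Stirling's formula, every weight within $2\sqrt n$ of $\kappa$ has $\mu$-probability at least $c_1/\sqrt n$, for an absolute $c_1>0$.

Let $r_i(\nu)$ be the total entropy of the messages sent or received by sensor $i$ when $\mathbf b$ has law $\nu$. This function is nonnegative and concave. Consequently, for $w_\lambda\ge0$,
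$$\mu\ge\sum_\lambda w_\lambda\nu_\lambda\quad\Longrightarrow\quad r_i(\mu)\ge\sum_\lambda w_\lambda r_i(\nu_\lambda). \tag{6}$$

Put $L=\lfloor(\log n)/8\rfloor$. For $s\in\{4,4^2,\ldots,4^L\}$, put $q_s=Ls/\sqrt n$, which is at most $n^{-1/5}$. For each set $G$ of $s$ sensors, define a law $\nu_G$ as follows. All bits in $G$ equal one fair bit $\xi$. Independently, the other bits form a uniformly chosen string of random weight $W$, where:

- with probability $q_s$, $W$ is uniform on the $s/2$ integers in $(\kappa-3s/4,\ \kappa-s/4]$;
- otherwise, $W$ is uniform on $\kappa,\ldots,\kappa+\lfloor\sqrt n\rfloor-1$.

Changing $\xi$ changes $f$ exactly in the first case. By Lemma 4(b),
$$\sum_{i\in G}r_i(\nu_G)\ge\tfrac12H_2(q_s)\ge\tfrac1{10}q_s\log n. \tag{7}$$

Let $\bar\nu_{s,i}$ be the average of $\nu_G$ over the sets of size $s$ that contain $i$. Given $\xi$ and $W$, it is uniform on the strings of weight $W+s\xi$ with $b_i=\xi$. These are at least a third of all strings of that weight. Also,
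$$\Pr[W+s\xi=w]\le\frac1{\lfloor\sqrt n\rfloor}+\frac L{\sqrt n}\,\mathbf 1\{s/4\le|w-\kappa|\le3s/4\}.$$
The ranges in the indicators are disjoint for different $s$. The sum over $s$ is therefore at most $3L/\sqrt n$. Only weights within $2\sqrt n$ of $\kappa$ occur, so
$$\sum_s\bar\nu_{s,i}\le\frac{9L}{c_1}\,\mu\qquad\text{for every }i .$$

Apply (6), sum over $i$, and use (7). With $E_G$ denoting the average over all sets of size $s$,
$$\sum_ir_i(\mu)\ \ge\ \frac{c_1}{9L}\sum_s\frac ns\,E_G\sum_{i\in G}r_i(\nu_G)\ \ge\ \frac{c_1}{90}\,L\sqrt n\log n .$$
The left side counts each message at most twice. ∎

## VI. Lower Bounds for Classical Blocks and for Single Observations

In this section the weights are unit weights. Define
$$\Gamma=\begin{cases}\dfrac n2\log\dfrac n2,&\gamma=0,\\[2mm] n\log\dfrac1{1/2+\gamma},&0<\gamma<\frac12.\end{cases}$$

For $\boldsymbol\ell\in[0,1]^n$, call $\{\mathbf x\in[0,1]^n:\mathbf x\ge\boldsymbol\ell\}$ a *corner* if $\sum_i\ell_i\ge a$. Likewise, call $\{\mathbf x\in[0,1]^n:\mathbf x\le\boldsymbol\ell\}$ a corner if $\sum_i\ell_i\le a$. Vector inequalities are coordinatewise.

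**Lemma 5.** There is a positive function $g$ on the cube, with $\log g$ bounded, such that $E\log g(\mathbf X)\ge\Gamma$ and $\int_Cg\le1$ for every corner $C$.

*Proof.* For $\gamma=0$, take $g=n^{n/2}e^{-\sqrt n|S-a|}$. On a corner, $|S-a|\ge\sum_i|x_i-\ell_i|$, so the integral is at most 1. Since $E|S-a|\le\sqrt{n/12}$,
$$E\log g\ge\frac n2\log n-\frac{n\log e}{\sqrt{12}}\ge\Gamma .$$
For $\gamma>0$, take $g=(\frac12+\gamma)^{-n}$. By the arithmetic–geometric mean inequality, every corner has volume at most $(\frac12+\gamma)^n$. ∎

### A. Classical Block Protocols

**Theorem 5.** $R_C\ge\Gamma$.

*Proof.* Consider a protocol with $mR$ bits and error probability $\delta$. Let $W$ consist of all its random coins, all its messages, and an independent uniform index $J\le m$. Let $\mathbf X$ be observation $J$.

Independence of the observations gives $I(\mathbf X;W)\le R$. Given $W$, the coordinates of $\mathbf X$ are independent by the rectangle property, and they have no atoms. The $J$th output label is a function of $W$.

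Fix $\eta\in(0,1)$. If that label is 1, choose $\ell_i$ with $\Pr[X_i<\ell_i|W]=\eta$ and put $C=\{\mathbf x\ge\boldsymbol\ell\}$. If it is 0, choose $\ell_i$ with $\Pr[X_i>\ell_i|W]=\eta$ and put $C=\{\mathbf x\le\boldsymbol\ell\}$. Whenever $C$ is not a corner, the conditional error probability is at least $\eta^n$. So the event $A$ that $C$ is a corner containing $\mathbf X$ satisfies
$$\Pr[A]\ge1-n\eta-\delta/\eta^n .$$

By Jensen's inequality, a law $\nu$ supported in a corner has relative entropy at least $E_\nu\log g-\log\int_Cg\ge E_\nu\log g$ with respect to the uniform law. Hence
$$R+H(\mathbf 1_A)\ge I(\mathbf X;W,\mathbf 1_A)\ge E[\mathbf 1_A\log g(\mathbf X)] .$$
Let $\delta\to0$ and then $\eta\to0$. ∎

### B. Zero Error with Entanglement

Now take one observation, as in [1]. Messages are classical, and the bits sent so far determine who speaks next and when the protocol stops. The nodes may share any entangled state, with each finite transcript using finite-dimensional registers. Teleportation covers qubit messages at the loss of a factor of two.

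**Theorem 6.** If such a protocol never gives a wrong label on any input, its mean cost is at least $\Gamma-1$ bits.

*Proof.* We may assume that it stops almost surely. Append the output to the transcript, and fix a complete transcript $\tau$ with output 1. There are a unit vector $\psi$ and local contractions $K_0,K_i(x_i)$ such that
$$\Pr[\tau|\mathbf x]=\|(K_0\otimes K_1(x_1)\otimes\cdots\otimes K_n(x_n))\psi\|^2 .$$
Let $\mathcal V_i(t)$ be the span of the spaces $(\ker K_i(y))^\perp$ for $y\le t$. If $\sum_it_i<a$, then $\Pr[\tau|\mathbf y]=0$ for all $\mathbf y\le\mathbf t$. By linearity, projecting the sensor registers onto $\bigotimes_i\mathcal V_i(t_i)$ annihilates $K_0\psi$.

The spaces $\mathcal V_i(t)$ increase with $t$. Choose an orthonormal basis of $\mathcal V_i(1)$ adapted to this chain. For a basis vector $e_i$, put $\ell_i(e_i)=\inf\{t:e_i\in\mathcal V_i(t)\}$.

Let $\lambda(\mathbf e)$ be the squared norm of the component of $K_0\psi$ along $e_1\otimes\cdots\otimes e_n$. These numbers sum to at most 1, and they vanish unless $\sum_i\ell_i(e_i)\ge a$. Moreover,
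$$\Pr[\tau|\mathbf x]\le\sum_{\mathbf e}\lambda(\mathbf e)\,\mathbf 1\{\mathbf x\ge\boldsymbol\ell(\mathbf e)\}.$$
Lemma 5 now gives $\int\Pr[\tau|\mathbf x]\,g(\mathbf x)\,d\mathbf x\le1$. Reversing the order on $[0,1]$ gives the same bound for output 0.

Complete transcripts form a prefix-free set, so Kraft's inequality yields $E[g(\mathbf X)2^{-|\tau|}]\le1$. By Jensen's inequality, $E|\tau|\ge E\log g\ge\Gamma$. Removing the appended bit proves the theorem. ∎

## VII. Summary and Conclusions

For a balanced classifier with weights $\pm1$ and independent uniform inputs, quantum block coding lowers the sum rate to the leader from $\Omega(n\log n)$ to $\sqrt n$, up to logarithmic factors. For fixed $0<|\gamma|<1/2$, it lowers the rate from $\Omega(n)$ to an exponentially small value. Classical block coding does not improve on the order of the bit-exchange protocol, and neither does entanglement for a single observation at zero error.

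A factor $\log n$ remains between our bounds for arbitrary quantum block protocols at $\gamma=0$. Theorem 4 closes it for letter protocols only. We have also not determined the exact exponent for $\gamma\ne0$, or the quantum block rate when errors are strictly forbidden.

## References

[1] V. A. Vaishampayan, "Classification in a large network," arXiv:1902.05531, 2019.

[2] A. Orlitsky and A. El Gamal, "Average and randomized communication complexity," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[3] N. Ma and P. Ishwar, "Distributed source coding for interactive function computation," arXiv:0801.0756.

[4] H. Kowshik and P. R. Kumar, "Optimal function computation in directed and undirected graphs," arXiv:1105.0240.

[5] H. Buhrman, W. van Dam, P. Høyer and A. Tapp, "Multiparty quantum communication complexity," *Phys. Rev. A*, vol. 60, 1999.

[6] Y. Yao and S. A. Jafar, "The capacity of classical summation over a quantum MAC with arbitrarily distributed inputs and entanglements," *IEEE Trans. Inf. Theory*, 2024.

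[7] D. Touchette, "Quantum information complexity," *STOC*, 2015.

[8] A. Ambainis and R. de Wolf, "Average-case quantum query complexity," *J. Phys. A*, vol. 34, 2001.

[9] H. Buhrman, R. Cleve and A. Wigderson, "Quantum vs. classical communication and computation," *STOC*, 1998.

[10] F. Le Gall and D. Suruga, "Bounds on oblivious multiparty quantum communication complexity," *LATIN*, 2022.

[11] F. Dufoulon, F. Magniez and G. Pandurangan, "Quantum communication advantage for leader election and agreement," *PODC*, 2025.

[12] J. I. Cirac, W. Dür, B. Kraus and M. Lewenstein, "Entangling operations and their implementation using a small amount of entanglement," *Phys. Rev. Lett.*, vol. 86, 2001.

[13] R. Cleve, D. Gottesman, M. Mosca, R. Somma and D. Yonge-Mallo, "Efficient discrete-time simulations of continuous-time quantum query algorithms," *STOC*, 2009.

[14] A. Belovs and D. Yolcu, "One-way ticket to Las Vegas and the quantum adversary," arXiv:2301.02003.

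[15] B. Schumacher, "Quantum coding," *Phys. Rev. A*, vol. 51, 1995.

[16] M. Braverman, A. Garg, Y. K. Ko, J. Mao and D. Touchette, "Near-optimal bounds on bounded-round quantum communication complexity of disjointness," *FOCS*, 2015.

[17] R. Cleve, W. van Dam, M. Nielsen and A. Tapp, "Quantum entanglement and the communication complexity of the inner product function," *QCQC*, 1998.

[18] A. Montanaro and A. Winter, "A lower bound on entanglement-assisted quantum communication complexity," *ICALP*, 2007.

[19] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 97, 1986.
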